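# Training the Hidden Layers Speeds Up Worst-Case Gradient Descent at Most Quadratically

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kawaguchi and Huang proved that gradient descent fits $n$ samples with an analytic deep network of $\tilde O(n)$ parameters. Their algorithm trains only the output layer, and its running time contains an unestimated data-dependent factor. In this paper, we bound how much time can be saved by training the hidden layers as well. For $n$ inputs at mutual distance at least $\gamma$, output-layer training takes $\Theta(\gamma^{-2(n-1)})$ steps in the worst case. We give a dataset on which gradient descent on all layers, with stable step sizes, needs $\gamma^{-(n-1)}$ steps up to logarithmic factors. This holds for every fixed architecture and initialization. Under Gaussian initialization, it persists when the layers have a common width growing like any power of $1/\gamma$. The exponent is exact for this dataset: a small network that trains one hidden weight attains it with probability bounded away from zero.

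## I. Introduction

Theories of trainability ask how large a neural network must be for gradient descent to fit a dataset, and how long the fit takes. For ReLU networks, both the width and the time can be polynomial in the number $n$ of samples and in the inverse of their separation $\gamma$ [2]. For smooth activations, the guarantees are typically stated through the smallest eigenvalue of a kernel [3], or for random inputs [4].

Kawaguchi and Huang [1] showed that $\tilde O(n)$ parameters suffice for separated data and analytic activations, and that this size is nearly optimal. They reach error $\epsilon$ in $O(c_r/\epsilon)$ steps, where $c_r$ bounds the squared distance from the initial output layer to an interpolating one. Their definition of trainability allows a separate learning rate for each parameter, but their proof sets every hidden rate to zero. The time might therefore be greatly improved by using the hidden rates, or by using more parameters.

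Existing lower bounds do not settle this question. Panigrahi, Shetty and Goyal [5] proved that tanh networks have very small kernel eigenvalues on low-dimensional data. The decay of kernel eigenvalues on clustered points is also well understood [6]. Such estimates describe training only while the kernel is essentially constant, which in [5] requires a width above an inverse power of the smallest eigenvalue. Wojtowytsch and E [7] allow the features to move, and deduce polynomially slow rates for shallow networks from an $o(\sqrt t)$ bound on the parameters. The hardness results of [8], [9] exploit small correlations between the target and the features, as we do, but concern perturbed gradients.

**Table I.** Number of steps needed to halve the loss of the zero predictor on the dataset $S_\gamma$ of Section III. Here $n$ and the depth are fixed, and $\gamma\to0$.

| Result | Trained parameters | Network | Steps |
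|---|---|---|---|
| [1] and Proposition 1 | output layer | best fixed network | $\Theta(\gamma^{-2(n-1)})$ |
| Theorem 1 | output layer and any others | any fixed network | $\tilde\Omega(\gamma^{-(n-1)})$ |
| Theorem 2 | output layer and any others | any common width $\mathrm{poly}(1/\gamma)$ | $\tilde\Omega(\gamma^{-(n-1)})$ |
| Theorem 3 | output layer and one weight | $3n+O(1)$ parameters | $O(\gamma^{-(n-1)})$, with constant probability |

In this paper, we show that stable training of the hidden layers can reduce the worst-case time of [1] at most to its square root. We also construct a network that attains the square root on our hard dataset. Table I lists the results. The lower bounds concern exact gradient descent on the squared loss, and they do not assume that the features stay near their initial values.

The proofs adapt three known tools: a weighted energy estimate for convex gradient flows [10], Łojasiewicz-type bounds on path length [11], and the balance between layers of homogeneous models [12], [13].

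## II. Preliminaries

We use the networks of [1] with scalar output. There are $H$ hidden layers of widths $m_1,\dots,m_H$, and
$$x^{(0)}=x,\qquad x^{(l)}=m_l^{-1/2}\,\sigma\big(W^{(l)}x^{(l-1)}+b^{(l)}\big),\qquad f(x,\theta)=\langle a,z(x,\omega)\rangle .$$
Here $z=(x^{(H)},1)$, the vector $\omega$ collects the hidden parameters, and $\theta=(\omega,a)\in\mathbb R^d$. *Gaussian initialization* draws all weights from $\mathcal N(0,c_w)$ and all biases from $\mathcal N(0,c_b)$, independently, for fixed $c_w,c_b>0$.

**Assumption 1.** The activation is real with $\sigma'>0$ on $\mathbb R$, and $|\sigma(0)|\le1$. It is holomorphic near the strip $|\operatorname{Im}u|\le1/2$, where $|\sigma'|\le2$. The functions $\sigma',\sigma'',\dots$ are linearly independent.

Tanh, the sigmoid and softplus satisfy Assumption 1. Their derivatives are independent because they have poles of different orders.

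Throughout, $n\ge3$ and $k=n-1$. For data $(x_i,y_i)_{i=0}^k$, let
$$J(\theta)=\frac1{2n}\sum_i\big(f(x_i,\theta)-y_i\big)^2,\qquad J_\varnothing=\frac1{2n}\sum_iy_i^2,\qquad E=J-J_\varnothing .$$
Thus $E$ is the excess loss over the zero predictor. A dataset is *$\gamma$-separated* if $\|x_i\|=1$, $|y_i|\le1$, and $\|x_i-x_j\|\ge\gamma$ for $i\ne j$.

Since $|\sigma(u)|\le1+2|u|$, Gaussian initialization gives, at fixed depth and for all widths,
$$\mathbb E\|x^{(l)}\|^2=O(1),\qquad \mathbb E J(\theta^0)=O(1),\qquad \mathbb E\|\theta^0\|^2=O(d).\tag{1}$$

## III. Main Results on Training Time

### A. Problem formalization

As in [1], a *run* is a finite or infinite sequence $\theta^{t+1}=\theta^t-\eta\odot\nabla J(\theta^t)$, with a vector $\eta$ of learning rates. We write $J_t=J(\theta^t)$ and $E_t=E(\theta^t)$.

**Definition 1.** Let $\kappa\ge2$. A run is *$\kappa$-stable* if the coordinates of $a$ share a rate $\eta_o\in(0,\kappa]$, every hidden rate lies in $[0,\kappa\eta_o]$, and every step satisfies
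$$J_{t+1}\le J_t-\kappa^{-1}\big\langle\nabla J(\theta^t),\,\eta\odot\nabla J(\theta^t)\big\rangle.\tag{2}$$

Inequality (2) is the usual sufficient-decrease condition. The algorithm of [1] is $2$-stable. So is ordinary gradient descent on all layers, if its step is at most $2$ and at most the inverse smoothness constant along its path.

For $0<\gamma\le1/(2n)$, define the dataset $S_\gamma$ by
$$x(s)=\big(s,\sqrt{1-s^2}\big),\qquad x_i=x(i\gamma),\qquad y_i=(-1)^{k-i}\binom ki\Big/\binom k{\lfloor k/2\rfloor}.$$
It is $\gamma$-separated, and $1/(2n)\le J_\varnothing\le1/2$. The labels are the coefficients of a $k$-th finite difference, so $\sum_iy_i\,i^j=0$ for $j<k$. Padding the inputs with zeros adds only inert weights, so we work in the plane.

### B. Analysis

The *chain network* has $H\ge2$ and widths $(1,\dots,1,k)$. On planar inputs it has $3n+2H-3$ parameters. We first record the worst-case cost of the method of [1]. The exponent is the familiar one for kernels on clustered points [6].

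**Proposition 1.** *Fix $n$, $H$ and $\delta>0$.*

*(a) For every $\gamma$-separated dataset, with probability at least $1-\delta$, the Gaussian-initialized chain network has an interpolating output layer $a^*$ with $\|a^*-a^0\|^2=O(\gamma^{-2k})$. Output-layer training then reaches loss $\epsilon$ in $O(\gamma^{-2k}/\epsilon)$ steps.*

*(b) Fix any architecture, $\theta^0$ and $\kappa$. A $\kappa$-stable run on $S_\gamma$ with zero hidden rates needs $\Omega(\gamma^{-2k})$ steps to reach loss $J_\varnothing/2$.*

Our first theorem limits the gain from the hidden rates. It is deterministic.

**Theorem 1.** *There is a constant $C=C(\kappa)$ with the following property. Take any architecture, any $\theta^0$, and $A\ge1$ with $A^2\ge\|\theta^0\|^2+J(\theta^0)$. Suppose that*
$$\Gamma:=n\gamma\,\big(CA^2n\log(1/\gamma)\big)^{H/2}\le1 .$$
*Then every $\kappa$-stable run on $S_\gamma$ satisfies*
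$$J_t\ge J_\varnothing-CA\,\Gamma^k\qquad\text{for all }t\le\Gamma^{-k}.$$

In [1], the architecture is chosen before the dataset. In that setting, Theorem 1 says that the network does essentially no better than the zero predictor for $\Omega(\gamma^{-k}\log^{-Hk/2}(1/\gamma))$ steps. The theorem also applies as $n$ grows.

**Corollary 1.** *Fix $H,\kappa,\delta,c$. There is $c'$ such that the following holds for large $n$, for $\gamma=n^{-c'}$, and for every architecture with $d\le n^c$. With probability at least $1-\delta$ over Gaussian initialization, no $\kappa$-stable run on $S_\gamma$ reaches loss $J_\varnothing/2$ within $n^{n-1}$ steps.*

Indeed, (1) and Markov's inequality allow $A^2=O(n^c)$, and a large $c'$ gives $\Gamma\le1/n$.

**Remark 1.** Fix the architecture, $n$ and $\theta^0$. If all rates are below a suitable inverse power of $\log(1/\gamma)$, then (2) holds automatically up to time $\Gamma^{-k}$. Theorem 1 also holds for the cross-entropy loss $\log(2\cosh q)-yq$, with $J_\varnothing$ again the loss of the zero predictor.

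Theorem 1 weakens as the network grows, so it leaves open whether a width chosen according to $\gamma$ would help. The next theorem excludes this for layers of comparable width.

**Theorem 2.** *Fix $n,H,\kappa,\delta$. There is a constant $C$, independent of $\gamma$ and of the widths, with the following property. Put*
$$L=\frac{\max_l m_l}{\min_l m_l}\,\log\frac d\gamma .$$
*With probability at least $1-\delta$ over Gaussian initialization, every $\kappa$-stable run on $S_\gamma$ satisfies*
$$J_t\ge J_\varnothing-L^C\gamma^k\qquad\text{for all }t\le L^{-C}\gamma^{-k}.$$

Thus every common width up to $\exp(\gamma^{-o(1)})$ needs $\gamma^{-k+o(1)}$ steps. Since $k$ is arbitrary, these networks admit no time bound polynomial in $n$ and $1/\gamma$, in contrast with ReLU networks [2].

Finally, the exponent $k$ in Theorems 1 and 2 cannot be raised for general architectures.

**Theorem 3.** *Fix $n$ and $H\ge2$, and take the chain network with Gaussian initialization. There are constants $\eta_o,C,\gamma_0>0$ and an event of positive probability, all independent of $\gamma$, on which the following holds for $\gamma\le\gamma_0$. Train $a$ and the single weight $W^{(1)}_{11}$ on $S_\gamma$ at rate $\eta_o$. The run is $2$-stable, and for every $\epsilon\in(0,1)$,*
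$$J_t\le\epsilon\qquad\text{whenever}\qquad t\ge C\gamma^{-k}+C\gamma^{-2k/n}\log(1/\epsilon).$$

**Remark 2.** If inputs may lie in the unit ball, we can replace the arc by the segment $x(s)=(s,0)$. Theorems 1 and 2 keep their proofs. Theorem 3 then holds with any prescribed probability $1-\delta$, using a smaller constant rate for the hidden weight.

## IV. Proofs of the Time Bounds

The letters $c$ and $C$ denote positive constants, not necessarily the same at each occurrence. Put
$$\Delta_t=\|\theta^{t+1}-\theta^t\|,\qquad \ell_t=\sum_{j<t}\Delta_j,\qquad g=\|\nabla_aJ\|.$$
If $G_t$ is the inner product in (2), then $\Delta_t^2\le\kappa\eta_oG_t$ and $\eta_og_t^2\le G_t$. Every $\kappa$-stable run therefore satisfies
$$\Delta_t^2\le\kappa^2\eta_o(E_t-E_{t+1}),\qquad g_t\Delta_t\le\kappa^2(E_t-E_{t+1}),\qquad \sum_t\Delta_t^2\le\kappa^3J_0.\tag{3}$$

### A. Proof of Theorem 1

In this subsection, constants depend only on $\kappa$. Define the correlation between labels and features by
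$$\chi(\omega)=\Big\|\frac1n\sum_iy_i\,z(x_i,\omega)\Big\|.$$
The function $J$ is convex in $a$, and equals $J_\varnothing$ at $a=0$ for every $\omega$. Hence
$$-\|a\|\,\chi(\omega)\le E\le\langle a,\nabla_aJ\rangle.\tag{4}$$

By itself, (3) gives only $\ell_t=O(\sqrt t)$. The following lemma improves this to $O(\sqrt{\log t})$ while the correlation is small. It bounds the motion of all layers, although only the last layer is convex.

**Lemma 1.** *Let $A\ge1$ and $A^2\ge\|a^0\|^2+J_0$. In a $\kappa$-stable run, $E_t\le\kappa^3A^2/(2\eta_ot)$ for every $t\ge1$. If also $t\chi(\omega^t)\le1$, then*
$$E_t\ge-CA\,\chi(\omega^t),\qquad \ell_t\le CA\sqrt{1+\log t}.$$

*Proof.* By (4), $\|a^{j+1}\|^2\le\|a^j\|^2-2\eta_oE_j+\Delta_j^2$. Summing and using (3),
$$\|a^t\|^2+2\eta_o\sum_{j<t}E_j\le\kappa^3A^2 .$$
The first claim follows because $E_j$ is nonincreasing. If $t\chi(\omega^t)\le1$, then $-tE_t\le\|a^t\|$ by (4), and so
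$$\|a^t\|^2+2\eta_o\sum_{j<t}(E_j-E_t)\le\kappa^3A^2+2\kappa\|a^t\|.$$
The sum is nonnegative. Thus $\|a^t\|\le CA$, which with (4) gives the lower bound on $E_t$. It also bounds the right side by $CA^2$. Now (3) and summation by parts give
$$\sum_{j<t}(j+1)\Delta_j^2\le\kappa^2\eta_o\sum_{j<t}(j+1)(E_j-E_{j+1})=\kappa^2\eta_o\sum_{j<t}(E_j-E_t)\le CA^2 .$$
The Cauchy–Schwarz inequality and $\sum_{j<t}(j+1)^{-1}\le1+\log t$ finish the proof. ∎

We next show that the correlation is small on a large ball.

**Lemma 2.** *Let $R\ge1$, $\|\omega\|\le R$ and $s_0=\frac12(2R)^{-H}$. If $k\gamma\le s_0/2$, then $\chi(\omega)\le2(k\gamma/s_0)^k$ on $S_\gamma$.*

*Proof.* For complex $|s|\le s_0$, we have $\|x(s)-x(0)\|\le2|s|$. Inductively, $x^{(l)}(s)$ is holomorphic on this disc and
$$\|x^{(l)}(s)-x^{(l)}(0)\|\le2|s|(2R)^l .$$
Indeed, the pre-activations of layer $l$ are real at $s=0$ and move by at most $|s|(2R)^l\le1/2$, so Assumption 1 applies.

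Write $z(x(s),\omega)=\sum_jz_js^j$. Cauchy's estimate gives $\|z_j\|\le s_0^{-j}$ for $j\ge1$. The labels annihilate the terms with $j<k$, so $\chi\le\sum_{j\ge k}(k\gamma/s_0)^j$. ∎

We now complete the proof. Put $R=C_1A\sqrt{n\log(1/\gamma)}$, with $C_1$ large. Choose the constant in $\Gamma$ so that $4k\gamma(2R)^H\le\Gamma$. Lemma 2 then gives $\chi\le\Gamma^k$ on the ball of radius $R$.

We claim that $\|\theta^t\|\le R/2$ for $t\le\Gamma^{-k}$. This is true at time $0$. If it is true at time $t-1$, then (3) gives $\|\theta^t\|\le R/2+\kappa^{3/2}A\le R$, so $t\chi(\omega^t)\le1$. Since $\Gamma\ge\gamma$, we have $1+\log t\le n\log(1/\gamma)$. Lemma 1 now gives $\|\theta^t\|\le A+\ell_t\le R/2$ and $E_t\ge-CA\Gamma^k$. Together with $E_0\ge E_1$, this proves Theorem 1. ∎

For Remark 1, the first two derivatives of $J$ on the ball of radius $R$ are bounded by a polynomial in $R$. With rates below its inverse, a step from the ball of radius $R/2$ stays in the larger ball and satisfies (2). The same induction therefore applies. The proof of Theorem 1 uses the loss only through $J\ge0$ and (4), and both hold for cross-entropy.

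### B. Proof of Theorem 2

In a wide network $\|a^0\|$ is large, and Lemma 1 is too weak. We replace it by an argument that separates the loss into boundedly many scales.

Let $e_0,\dots,e_k$ be the orthonormal polynomials, with positive leading coefficients, for the uniform probability measure on $\{0,\dots,k\}$. Then $y_i=Ye_k(i)$, where $Y=\sqrt{2J_\varnothing}\in[n^{-1/2},1]$. Put
$$\zeta_p=\frac1n\sum_ie_p(i)\,z(x_i,\omega),\qquad f_p=\langle a,\zeta_p\rangle,\qquad r_p=f_p-Y\mathbf 1_{p=k}.$$
In these coordinates,
$$J=\tfrac12\sum_pr_p^2,\qquad E=\tfrac12\sum_pf_p^2-Yf_k,\qquad \nabla_aJ=\sum_pr_p\zeta_p.\tag{5}$$
Whenever the Taylor series $\sum_jz_js^j$ represents the features at the data,
$$\zeta_p=\sum_{j\ge p}\beta_{pj}\gamma^jz_j,\qquad \beta_{pj}=\frac1n\sum_ie_p(i)\,i^j,\qquad |\beta_{pj}|\le k^j,\qquad\beta_{pp}>0.\tag{6}$$

The next lemma bounds the distance travelled before the run beats the zero predictor, however long that takes.

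**Lemma 3.** *Let $h,\mu\in(0,1]$, and let $B\ge1$ be a nondecreasing function. For a suitable $C=C(n,\kappa)$, define $\rho_0=0$ and $\rho_{p+1}=\rho_p+CB(\rho_p)^2/\mu$. Suppose that every iterate of a $\kappa$-stable run with $\ell_t\le\rho_n$ satisfies*
$$|f_p|\le B(\ell_t)h^p\quad(0\le p\le k),\qquad g_t^2\ge\mu^2\sum_ph^{2p}r_p^2 .$$
*Then $\ell_{t+1}\le\rho_n$ whenever $E_t\ge0$.*

*Proof.* Let $P=\lceil k/2\rceil$ and $B_p=B(\rho_p)$. Set $\tau_p=2nB_p^2h^{\min(2p,k)}$ for $p\le P$, and $\tau_{P+1}=0$. We show by induction on $p$ that $E_t\ge\tau_p$ implies $\ell_{t+1}\le\rho_p$. This is vacuous for $p=0$, since $E_0<\tau_0$.

Assume it for $p$. Let $t_0$ be the first time with $E_{t_0}<\tau_p$; if there is none, the next case is immediate. Then $\ell_{t_0}\le\rho_p$. Take $t\ge t_0$ with $E_t\ge\tau_{p+1}$. By induction on $t$, we may assume $\ell_t\le\rho_{p+1}$.

If $p<P$, then (5) gives, for $t_0\le j\le t$,
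$$E_j\le\tfrac12\sum_{q\le p}r_q^2+nB_{p+1}^2h^{\min(2p+2,k)}\le\frac{g_j^2}{2\mu^2h^{2p}}+\frac{E_j}2 .$$
Thus $g_j\ge\mu h^p\sqrt{E_j}$. By (3),
$$\ell_t-\ell_{t_0}\le\frac{\kappa^2}{\mu h^p}\sum_{j=t_0}^{t-1}\frac{E_j-E_{j+1}}{\sqrt{E_j}}\le\frac{2\kappa^2\sqrt{\tau_p}}{\mu h^p}=O(B_p/\mu).$$

If $p=P$, then $E_j\ge0$ gives $\sum_qr_q^2\ge Y^2$, so $g_j\ge\mu h^kY$. By (3),
$$\ell_t-\ell_{t_0}\le\frac{\kappa^2\tau_P}{\mu h^kY}=O(B_P^2/\mu).$$

In both cases, the last step has length $\Delta_t\le(\kappa^3J_0)^{1/2}=O(B_0)$. Hence $\ell_{t+1}\le\rho_{p+1}$. The lemma follows because $P+1\le n$. ∎

Let $m=\min_lm_l$. Since $L>2$, constants can be absorbed into powers of $L$. The following lemma supplies the hypotheses of Lemma 3 for wide networks. Its perturbation step is a holomorphic version of the usual layerwise estimate [3].

**Lemma 4.** *There is a constant $C$ such that, if $m\ge L^C$, the following hold with probability at least $1-\delta$.*

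*(i) For all $\rho\ge0$, all $\|\theta-\theta^0\|\le\rho$ and all $j\ge0$,*
$$\|z_j(\omega)\|+|\langle a,z_j(\omega)\rangle|+\sqrt m\,\|z_j(\omega)-z_j(\omega^0)\|\le(L+\rho)^{C(j+1)}.$$

*(ii) The matrix $[z_0(\omega^0),\dots,z_k(\omega^0)]$ has smallest singular value at least $L^{-C}$.*

*Proof.* We use $O(H)$ events, each with a sufficiently small constant failure probability. Standard Gaussian estimates bound $\|a^0\|$ and all initial operator norms $\|W^{(l)}\|$ by $L^C\sqrt m$. By (1), we may also assume $\|x^{(l)}(0)\|\le C$ at initialization.

*The initial network.* Suppose that $x^{(l-1)}(s)$ is holomorphic with norm at most $L^C$ on a disc of radius $s_0=L^{-C}$. Given the lower layers, the $j$-th Taylor coefficient of a pre-activation in layer $l$ is a centered Gaussian with standard deviation at most $L^Cs_0^{-j}$. Since $L\ge\log d$, a union bound over neurons and over $j$ bounds these coefficients by $(j+1)L^Cs_0^{-j}$.

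Every pre-activation is therefore bounded by $L^C$ on the disc of radius $s_0/2$. It is real at $0$, so by the Schwarz lemma it stays in the strip of Assumption 1 on a smaller disc of radius $L^{-C}$. There $x^{(l)}(s)$ is holomorphic with norm at most $L^C$. By induction this holds for all layers. The same argument for the output gives $|f(x(s),\theta^0)|\le L^C$.

*Perturbation.* Put $N=L+\rho$. Suppose that, on a disc of radius $N^{-C}$, layer $l-1$ at $\theta$ is holomorphic and within $N^C/\sqrt m$ of its value at $\theta^0$. The operator-norm bound shows that the two pre-activation vectors of layer $l$ differ by at most $N^C$ in Euclidean norm. In particular, each perturbed pre-activation has modulus at most $N^C$.

We shrink the disc by the Schwarz lemma as before. Since $|\sigma'|\le2$, the two outputs of layer $l$ then differ by at most $N^C/\sqrt m$. At the output we obtain $|f(x(s),\theta)|\le N^C$. Cauchy's estimates prove (i).

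*Nondegeneracy.* We work at $\theta^0$. Suppose that $\|\partial_sx^{(l-1)}(0)\|\ge L^{-C}$, as is true for $l=1$, and condition on the lower layers. Let $u(s)=\sum_ju_js^j$ be a pre-activation of layer $l$, with weight row $v$ and bias $b$. The Taylor coefficients of orders $1,\dots,k$ of $\sigma(u(s))$ form the vector
$$\xi=U\big(\sigma^{(j)}(u_0)/j!\big)_{j=1}^k,$$
where $U_{pj}$ is the coefficient of $s^p$ in $(u(s)-u_0)^j$. The matrix $U$ is triangular, has diagonal entries $u_1^p$, and does not depend on $b$.

With probability at least $1/2$ over $v$, we have
$$|u_1|\ge L^{-C},\qquad |u_j|\le L^C\quad(1\le j\le k),\qquad |\langle v,x^{(l-1)}(0)\rangle|\le C.$$
For such $v$, we have $\|U^{-1}\|\le L^C$, and $u_0$ has conditional density at least $c$ on $[-1,1]$. The analytic functions $\sigma',\dots,\sigma^{(k)}$ are independent on that interval. Hence $\mathbb E\,\xi\xi^\top\succeq L^{-C}I$.

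These derivatives are bounded on $\mathbb R$ by Cauchy's estimate, so $\mathbb E\|\xi\|^4\le L^C$. By Chebyshev's inequality, the average of $\xi\xi^\top$ over the layer is within $L^C/\sqrt m$ of its mean. When $m$ exceeds a large power of $L$, the Taylor coefficients of orders $1,\dots,k$ of $x^{(l)}$ therefore form a matrix with smallest singular value at least $L^{-C}$. This continues the induction.

Finally, $z_0$ is bounded and has last coordinate $1$, whereas $z_1,\dots,z_k$ have last coordinate $0$. This gives (ii). ∎

We now prove the theorem. Let $K$ be a large constant, chosen below. If $\gamma>L^{-K}$, the assertion is trivial for a large final constant. If $m<L^K$, then $d\le L^{O(K)}$, and the assertion follows from (1) and Theorem 1; it is again trivial if $\Gamma>1$.

Assume therefore that $m\ge L^K$ and $\gamma\le L^{-K}$. Let $\|\theta-\theta^0\|\le\rho$, where $(L+\rho)^{C'}\le L^K$ for a large $C'$. By (6) and Lemma 4(i),
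$$\|\gamma^{-p}\zeta_p-\beta_{pp}z_p(\omega^0)\|\le(L+\rho)^C(\gamma+m^{-1/2}),\qquad |f_p|\le(L+\rho)^C\gamma^p .$$
By (5) and Lemma 4(ii), it follows that $g^2\ge L^{-2C}\sum_p\gamma^{2p}r_p^2$. The constants $C$ and $C'$ do not depend on $K$.

Apply Lemma 3 with $h=\gamma$, $\mu=L^{-C}$ and $B(\rho)=(L+\rho)^C$. The number
$$\bar\rho=\rho_n+1+(\kappa^3J_0)^{1/2}$$
is at most a fixed power of $L$. We choose $K$ so that the preceding estimates hold up to radius $\bar\rho$. On that ball, (5) gives $E\ge-B(\bar\rho)\gamma^k$.

If $E_t$ is never negative, there is nothing to prove. Otherwise, let $t_1$ be the first time it is negative. Lemma 3 gives $\ell_{t_1}\le\rho_n$. If $t>t_1$ and $\ell_{t-1}\le\rho_n+1$, then $\ell_t\le\bar\rho$ by (3), and
$$(\ell_t-\ell_{t_1})^2\le\kappa^3t\,(E_{t_1}-E_t)\le\kappa^3t\,B(\bar\rho)\gamma^k .$$
By induction, $\ell_t\le\rho_n+1$ and $E_t\ge-B(\bar\rho)\gamma^k$ for all $t\le(\kappa^3B(\bar\rho)\gamma^k)^{-1}$. This proves Theorem 2. ∎

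### C. Proof of Theorem 3

Write $W^{(1)}=(w,w')$, so that $w$ is the trained hidden weight. Increasing $w$ spreads the inputs to an effective spacing $\gamma w$. We will show that the output layer cannot grow without forcing $w$ to grow as well.

In the chain network, $z(x,\omega)=Z(\langle W^{(1)},x\rangle)$, where $Z:\mathbb R\to\mathbb R^n$ is analytic and independent of $W^{(1)}$. Square brackets denote divided differences, with repeated nodes allowed.

**Lemma 5.** *For any fixed $u_0,\dots,u_k\in\mathbb R$, the vectors $Z[u_0],Z[u_0,u_1],\dots,Z[u_0,\dots,u_k]$ are almost surely independent.*

*Proof.* The coordinates of $Z$ are $1$ and $k^{-1/2}\sigma(v_j\phi+b_j)$ for $1\le j\le k$. Here $\phi$ is the scalar map computed by the lower layers. Almost surely $\phi'$ never vanishes, and we condition on such a $\phi$.

Put $\mathcal T\psi=(\psi[u_0],\dots,\psi[u_0,\dots,u_k])$. A nonzero polynomial of degree at most $k$ in $\phi$ has at most $k$ real zeros, counted with multiplicity. Hence $\mathcal T1,\dots,\mathcal T\phi^k$ span $\mathbb R^n$.

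The span of the vectors $\mathcal T\sigma(v\phi+b)$ contains their $v$-derivatives at zero, namely $\sigma^{(p)}(b)\mathcal T\phi^p$. It is therefore $\mathbb R^n$. By analyticity, a Gaussian pair $(v,b)$ almost surely gives a vector outside any prescribed proper subspace. Start from $\mathcal T1$ and add the $k$ neurons in turn. ∎

With all nodes equal to $w'$, Lemma 5 shows that $Z(w'),Z'(w'),\dots,Z^{(k)}(w')$ are almost surely independent. Fix a compact set $\mathcal K$ of initial values of the parameters other than $w$, of positive probability, on which this holds.

Our event is that these parameters lie in $\mathcal K$ and that the initial value $w_0$ lies in $[M,M']$. We take $M$ large, then any $M'>M$, and then $\gamma_0$ small. Until the final count of steps, constants depend on $\mathcal K$ but not on $M$, $M'$ or $\gamma$. Gradients are taken in $(w,a)$.

**Lemma 6.** *Put $h=\gamma w$ and $\nu=1/w$. There is $h_*\in(0,1]$ such that, on the convex set*
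$$\mathcal U=\{(w,a):\ 1/h_*\le w\le h_*/\gamma,\ \ \|a\|\le2w\},$$
*we have $\|\nabla^2J\|\le C$, $\|\nabla J\|\le C\sqrt J$, and*
$$|f_p|\le C\|a\|h^p,\qquad g^2\ge c\sum_ph^{2p}r_p^2,\tag{7}$$
$$w\,\partial_wJ\le k\langle a,\nabla_aJ\rangle+C(h+\nu)\|a\|\,g.\tag{8}$$

*Proof.* We have $z(x_i,\omega)=Z\big(hi+w'\sqrt{1-\nu^2(hi)^2}\big)$, which is an analytic function of $(hi,\nu)$ near the origin. Expanding in the first variable as in (6) gives
$$\zeta_p=h^pV_p(h,\nu),\qquad V_p(0,0)=\beta_{pp}Z^{(p)}(w')/p!,$$
with $V_p$ analytic. By compactness, there is $h_*$ such that the matrix $[V_0,\dots,V_k]$, its inverse and its first two derivatives are bounded for $|h|,|\nu|\le h_*$. With (5), this proves (7).

Since $w\partial_w=h\partial_h-\nu\partial_\nu$, we have $\partial_w^j\zeta_p=O(w^{-j})$ for $j\le2$. On $\mathcal U$, this gives $\nabla f_p=O(1)$, $\nabla^2f_p=O(1/w)$ and $r_p=O(w)$. The bounds on $\nabla J$ and $\nabla^2J$ follow.

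Moreover, $w\partial_wf_p=pf_p+O\big(h^p(h+\nu)\|a\|\big)$. Multiply by $r_p$, sum, and use (7) to obtain
$$w\,\partial_wJ\le\sum_pp\,r_pf_p+C(h+\nu)\|a\|\,g .$$
For $p<k$, we have $r_pf_p=f_p^2\ge0$. Therefore $\sum_pp\,r_pf_p\le k\sum_pr_pf_p=k\langle a,\nabla_aJ\rangle$, which proves (8). ∎

By (7), $J_0\le C$. We can thus fix a constant $\eta_o\le1$ with the following property. If $J\le J_0$ at a point whose closed unit neighborhood lies in $\mathcal U$, then the step from that point has length at most $1$ and satisfies (2) with $\kappa=2$.

The next lemma keeps the run in this region. Write $D_t=-E_t$ for the gain over the zero predictor.

**Lemma 7.** *The run is $2$-stable, and there is a constant $C_2$ such that, for all $t$,*
$$w_t\ge M/2,\qquad \|a^t\|\le w_t,\qquad \ell_t\le C_2\min(w_t,\gamma^{-k/n}).\tag{9}$$
*Whenever $D_t>0$, it also satisfies*
$$g_t\ge c\,(\gamma D_{t+1})^{k/n}\sqrt{J_t}.\tag{10}$$

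*Proof.* For large $M$, (9) holds at time $0$. Assume it up to time $t$. For $j\le t$, we have $\gamma w_j\le\gamma M'+C_2\gamma^{1/n}$, which is as small as we wish. The unit neighborhoods of these iterates thus lie in $\mathcal U$. Hence steps $0,\dots,t$ are stable and have length at most $1$.

*Length while $E_j\ge0$.* Apply Lemma 3 to this finite run with scale $\gamma w_0$, $B(\rho)=C(1+\rho)$ and $\mu=c$. The resulting $\rho_n$ does not depend on $M$. If $M\ge2\rho_n$, then $\ell_j\le\rho_n$ implies $w_j/w_0\in[1/2,2]$, so (7) verifies the hypotheses. These steps have total length at most $C$.

*Length while $E_j<0$.* By (5) and (7),
$$D_{j+1}\le C\gamma^kw_{j+1}^{\,n}.\tag{11}$$
Since $w_{j+1}\le2w_j$ and $n=k+1$, it follows that $(\gamma w_j)^k\ge c(\gamma D_{j+1})^{k/n}$. With (7), this proves (10) at time $j$. Now (3) gives
$$\Delta_j\le C\gamma^{-k/n}\int_{D_j}^{D_{j+1}}u^{-k/n}(J_\varnothing-u)^{-1/2}\,du .$$
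This also holds if $J_j=0$, when the step vanishes. The integral from $0$ to any $D\le J_\varnothing$ is at most $CD^{1/n}$. Adding both kinds of steps,
$$\ell_{t+1}\le C+C\big(\gamma^{-k}\max(D_{t+1},0)\big)^{1/n}\le C_2\min(w_{t+1},\gamma^{-k/n}),$$
by (11) and $D_{t+1}\le1$. The constants in this derivation do not involve $C_2$, so this inequality fixes $C_2$.

*Balance.* Let $Q=w^2-k\|a\|^2$. For $j\le t$, expanding the squares and using (8) gives
$$Q_{j+1}-Q_j\ge-2\eta_o\big(w\,\partial_wJ-k\langle a,\nabla_aJ\rangle\big)-k\Delta_j^2\ge-C(1+\gamma w_j^2)\Delta_j .$$
Here we used $\|a^j\|\le w_j$ and $\eta_og_j\le\Delta_j\le1$. Also, $w_j\le w_{t+1}+\ell_{t+1}\le Cw_{t+1}$. Summing over $j$,
$$w_{t+1}^2-k\|a^{t+1}\|^2\ge M^2-C-C(1+\gamma w_{t+1}^2)\,w_{t+1}\ge M^2-w_{t+1}^2 .$$
The last inequality holds because $w_{t+1}\ge M/2-1$ is large and $\gamma w_{t+1}$ is small. Since $k\ge2$, the first two parts of (9) follow at time $t+1$. ∎

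It remains to count the steps. By (2), each step lowers $J$ by at least $\eta_og_t^2/2$.

By Lemma 1, $E_t\le C\gamma^k$ after $\lceil\gamma^{-k}\rceil$ steps. While $J_t\ge J_\varnothing/2$, (7) and (9) show that each step lowers $J$ by at least $c\gamma^{2k}$. Hence $D_t\ge\gamma^k$ after $O(\gamma^{-k})$ steps in total.

Next, let $D=2^j\gamma^k\le J_\varnothing/2$. By (10), raising the gain from $D$ to $\min(2D,J_\varnothing/2)$ takes at most
$$1+CD(\gamma D)^{-2k/n}=1+C\gamma^{-k}\,2^{-j(k-1)/n}$$
steps. There are $O(\log(1/\gamma))$ such stages, and $k\ge2$, so together they take $O(\gamma^{-k})$ steps.

Once $D_t\ge J_\varnothing/2$, (10) gives $J_{t+1}\le(1-c\gamma^{2k/n})J_t$. This proves Theorem 3. ∎

For Remark 2, the features on the segment are $Z(hi)$ and do not depend on $\nu$. Give $w$ the rate $\eta_o/\Lambda^2$. The variable $\Lambda w$ then follows the dynamics just analyzed, with spacing $\gamma/\Lambda$ and with $w'$ replaced by $0$. Choose $\mathcal K$ of probability at least $1-\delta/2$. Then choose $\Lambda$ and $M'$ so that $\Lambda|w_0|\in[M,M']$ with probability at least $1-\delta/2$. A negative $w_0$ is handled by reflecting $Z$.

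## V. Conclusions

The worst-case time of the algorithm of Kawaguchi and Huang is of order $\gamma^{-2(n-1)}$. Stable training of the hidden layers can at best halve this exponent, and polynomially wide layers of equal size do not change that conclusion. On the dataset that proves the bound, one trainable hidden weight suffices to halve it.

Theorem 3 concerns this dataset only. Whether a single architecture and rate vector attain the halved exponent on all separated datasets remains open. Our lower bounds do not cover steps that violate (2), a frozen output layer, or momentum and adaptive methods. They also require limited depth: at depth of order $\log(1/\gamma)$, wide normalized tanh networks can have well-conditioned kernels [5].

## Appendix: Proof of Proposition 1

(a) Put $u_i=\langle W^{(1)},x_i\rangle$. With probability at least $1-\delta/2$, we have $|u_i|\le C$ for all $i$, and $|u_i-u_j|\ge c\gamma$ for all $i\ne j$.

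Let $\varsigma(u)$ be the smallest singular value of the matrix of divided differences in Lemma 5. It is continuous in $u$, and almost surely positive for each fixed $u$. There is therefore $c'>0$ such that $\mathbb P(\varsigma(u)\le c')\le\delta/2$ for all $u\in[-C,C]^n$. Otherwise, a convergent sequence $u^{(j)}$ with $\mathbb P(\varsigma(u^{(j)})\le1/j)>\delta/2$ would contradict dominated convergence. Since $Z$ is independent of $W^{(1)}$, this bound applies to our random nodes.

Interpolation is equivalent to the equations
$$\langle a,Z[u_0,\dots,u_p]\rangle=y[u_0,\dots,u_p],\qquad 0\le p\le k.$$
Their right sides are $O(\gamma^{-k})$, so $\|a^*\|=O(\gamma^{-k})$. After adjusting $\delta$, we may also assume that $a^0$ and the features are bounded. The standard convex estimate $J_t\le\|a^*-a^0\|^2/(2\eta_ot)$, used in [1], then applies with a constant rate.

(b) Lemma 2 gives $\chi(\omega^0)=O(\gamma^k)$. By (4), reaching loss $J_\varnothing/2$ requires $\|a^t\|=\Omega(\gamma^{-k})$. By (3), $\|a^t-a^0\|^2\le\kappa^3J_0\,t$. Hence $t=\Omega(\gamma^{-2k})$. ∎

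## References

[1] K. Kawaguchi and J. Huang, "Gradient descent finds global minima for generalizable deep neural networks of practical sizes," arXiv:1908.02419, 2019.

[2] Z. Allen-Zhu, Y. Li, and Z. Song, "A convergence theory for deep learning via over-parameterization," *ICML*, 2019.

[3] S. Du, J. Lee, H. Li, L. Wang, and X. Zhai, "Gradient descent finds global minima of deep neural networks," *ICML*, 2019.

[4] S. Bombari, M. H. Amani, and M. Mondelli, "Memorization and optimization in deep neural networks with minimum over-parameterization," *NeurIPS*, 2022.

[5] A. Panigrahi, A. Shetty, and N. Goyal, "Effect of activation functions on the training of overparametrized neural nets," *ICLR*, 2020.

[6] S. Barthelmé and K. Usevich, "Spectral properties of kernel matrices in the flat limit," *SIAM J. Matrix Anal. Appl.*, 2021.

[7] S. Wojtowytsch and W. E, "Can shallow neural networks beat the curse of dimensionality? A mean field training perspective," arXiv:2005.10815, 2020.

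[8] O. Shamir, "Distribution-specific hardness of learning neural networks," *JMLR*, 2018.

[9] I. Shoshani and O. Shamir, "Hardness of learning fixed parities with neural networks," arXiv:2501.00817, 2025.

[10] H. Brézis, *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*, North-Holland, 1973.

[11] P.-A. Absil, R. Mahony, and B. Andrews, "Convergence of the iterates of descent methods for analytic cost functions," *SIAM J. Optim.*, 2005.

[12] A. Saxe, J. McClelland, and S. Ganguli, "Exact solutions to the nonlinear dynamics of learning in deep linear neural networks," *ICLR*, 2014.

[13] S. Du, W. Hu, and J. Lee, "Algorithmic regularization in learning deep homogeneous models: Layers are automatically balanced," *NeurIPS*, 2018.
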